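# An Algorithm for Learning From a Model's Mistakes at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm for binary classification when the only new training data are noisily labeled perturbations of a model's own mistakes. For any $\eta\le 1/2$, each iteration multiplies the expected error by at most $\eta$, up to a floor set by the quality of the data generator. The number of points used per iteration does not depend on the current error or on the size of the evaluation set. This strengthens the guarantee of de Wynter's Agora algorithm, whose gain over a hyperparameter search on $\Theta$ is only placed between $1$ and $2(1-2^{-|\Theta|})$. We need no manifold, label-balance, or perfect-memory assumption, and ask instead that the labeler be a noisy version of some hypothesis in the class. As a consequence, every class of VC dimension $d$ and dual VC dimension $d^*$ can be learned to error $\epsilon$, under an unknown distribution, from $O(d^3d^*\log(1/\epsilon))$ random counterexamples. This dependence on $\epsilon$ is optimal, and improves on the polylogarithmic bound of Głuch and Urbanke. A second algorithm uses $\tilde O(d\log^2(1/\epsilon))$ counterexamples.

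## 1 Introduction

When a training set is too small, a common remedy is to find where the model fails, generate similar examples, and have another model label them. One hopes that every pass through this loop removes a fixed fraction of the remaining errors at a fixed cost.

The obstacle is that a repair can break what already worked. If the current error is $\epsilon$, a repair may damage only $O(\epsilon)$ of the distribution, and a sample of constant size cannot certify this directly.

De Wynter [1] formalized this loop as the Agora algorithm. It trains a model (*Timaeus*), perturbs its mistakes on an evaluation set $E$ with a generator (the *$\tau$-function*), and labels the new points with a second model (*Socrates*). The main theorem of [1] assumes that the data lie on a manifold, that the labels are balanced, that Socrates has accuracy at least $2/3$ on every set, and that Timaeus has "perfect memory." It makes two assertions:

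- The ratio $r$ between Agora's accuracy and that of an enumeration of the hyperparameter space $\Theta$ satisfies $1\le r\le 2(1-2^{-|\Theta|})$.
- No $\theta\in\Theta$ yields a better model on the final dataset.

These assertions do not guarantee any gain. The rate behind them, accuracy $1-2^{-k}$ after $k$ iterations, can fail for Agora even with three hypotheses and a perfect labeler (Appendix D). We show that a different algorithm attains this rate, and faster ones, for every VC class.

### 1.1 Contributions

We call our algorithm Elenchus, after the Socratic method of cross-examination. In each iteration it:

1. Trains a new Timaeus on perturbed mistakes of the current model.
2. Cross-examines it against the surviving hypotheses that disagree with it most, to find a region (the *gate*) where it can be trusted.
3. Uses the new Timaeus inside the gate and the current model outside.

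#### 1.1.1 Correctness Bounds for Elenchus

Let $h_0$ be the model found by enumerating $\Theta$. Let $\nu$ be the mass of the points whose perturbations do not favor the true label. Theorem 1 shows that after $k$ iterations the output $h^*$ satisfies

$$\mathbb E\,\mathrm{err}(h^*)\le \eta^k\,\mathrm{err}(h_0)+\frac{\nu}{1-\eta}$$

for any chosen $\eta\le1/2$. Socrates may have any fixed advantage over a coin flip.

This is a lower bound on the gain. If $\nu=0$ and $h_0$ is at chance, then $\mathbb E\,r\ge 2-\eta^k$, which for $k=|\Theta|$ exceeds the upper limit in [1]. Agora generates a point for every mistake on $E$. When $\nu=0$, Elenchus corrects all of $E$ with a number of points logarithmic in $|E|$.

#### 1.1.2 Learning From Random Counterexamples

Without perturbations or label noise, our problem is that of learning from equivalence queries whose counterexamples are drawn from an unknown distribution. The best bound we know of for general VC classes is due to Głuch and Urbanke [2]. We lower the exponent of $\log(1/\epsilon)$ to its optimal value of one. We also lower it to two while keeping their linear dependence on $d$.

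| Result | Counterexamples for error $\epsilon$ |
|---|---|
| Głuch and Urbanke [2] | $\tilde O(d\log^8(1/\epsilon))$ |
| Theorem 2 | $\tilde O(d\log^2(1/\epsilon))$ |
| Corollary 2 | $O(d^3d^*\log(1/\epsilon))$ |
| Theorem 3 (lower bound) | $\Omega(d\log(1/\epsilon))$ |

*Table 1. Bounds at constant confidence, where $\tilde O$ hides a factor of $\log\log(1/\epsilon)$. The first row counts the queries of Algorithm 1 in the arXiv version of [2].*

### 1.2 Outline

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 describes Elenchus. Section 5 proves the main theorem. Section 6 gives the remaining upper and lower bounds, and Section 7 discusses what is left open.

## 2 Related Work

### 2.1 Data Expansion and Boosting

We take our setting and the names of its components from [1]. Amin et al. [3] prove convergence on a fixed set of prompts with a weak labeler, for a learner that fits its training data exactly. Rajaraman et al. [4] use boosting by filtering [5] to make the number of teacher demonstrations polylogarithmic in $1/\epsilon$. Filtering reads and reweights on the order of $1/\epsilon$ real examples, including correctly classified ones. Our learner receives only perturbations of mistakes.

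### 2.2 Random Counterexamples

Equivalence queries with randomly drawn counterexamples were studied by Bshouty, Jackson, and Tamon [6]. Bshouty and Gavinsky [7] gave a boosting algorithm for this model; see also Bshouty [8] on the related prediction problem. Głuch and Urbanke [2] obtained $d\cdot\mathrm{polylog}(1/\epsilon)$ queries.

Angluin and Dohrn [9] and Braverman et al. [10] bound the cost of exact identification by the logarithm of the class size and by the Littlestone dimension, respectively. Both quantities are infinite for thresholds on an interval.

Haussler, Littlestone, and Warmuth [11] make $O(d\log T)$ mistakes on $T$ random examples, but their predictor also uses the examples it gets right. Our Theorem 3 adapts their lower bound.

### 2.3 Prediction With Abstention

Withholding a prediction where a plausible hypothesis objects is an idea used by Goldwasser et al. [12]. Goel et al. [13] introduced potentials that fall with every mistake while keeping abstentions on clean data rare. Yu and Blanchard [14] and Blanchard et al. [15] estimate such potentials from samples, and the latter combine blocks of clean points with a leave-one-out argument. Our gate follows this template.

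For general classes, these sequential results require a known distribution, an oblivious adversary, or a finite "reduction dimension." We cannot assume any of these, because our counterexamples depend on the samples that define the gate. Lemma 4 handles this dependence and is the main new step. It samples from the dual class, a device used by Moran and Yehudayoff [16] for sample compression.

## 3 Background: Notation and Definitions

### 3.1 Notation

Let $P$ be a distribution on a space $X$, with labels $c:X\to\{0,1\}$. It may be the underlying distribution, or the uniform distribution on $E$ as in the main theorem of [1]. For a classifier $g$, write $\mathrm{err}(g)=P(g\ne c)$ and $\mathrm{acc}(g)=1-\mathrm{err}(g)$.

Timaeus ranges over a class $H\subseteq\{0,1\}^X$. The *dual VC dimension* of $H$ is the largest $s$ such that some $f_1,\dots,f_s\in H$ jointly take all $2^s$ values on $X$. We let $d,d^*\ge1$ bound the VC and dual VC dimensions. One may always take $d^*<2^{d+1}$ [17], and for halfspaces $d^*\le d$.

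Logarithms are natural unless a base is shown. We take all sets and selections to be measurable, which is automatic for a countable class of measurable functions.

We use one standard sampling theorem.

**Lemma 1** (Li, Long, and Srinivasan [18], in the form given in [19]). *There is an absolute constant $C\ge1$ with the following property. Let $\mathcal F$ be a family of sets of VC dimension at most $v$, with $v\ge1$, and let $p,\lambda,\delta\in(0,1/2]$. Let $\hat Q$ be the empirical measure of at least $C(v\log(1/p)+\log(1/\delta))/(\lambda^2p)$ independent draws from a distribution $Q$. Then, with probability at least $1-\delta$,*

$$|\hat Q(A)-Q(A)|\le\lambda\max\{Q(A),p\}\quad\text{for all }A\in\mathcal F.$$

### 3.2 Problem Statement

We are given an arbitrary training set $D$, a finite search space $\Theta$, and a routine $\mathrm{train}(D,\theta)$. We may not train on the evaluation data, and can reach $P$ only through two operations.

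- $\mathrm{Seed}(g)$ draws $x\sim P$ conditioned on $g(x)\ne c(x)$ and returns a perturbation $\tau(x)$. The point $x$ stays hidden. If $\mathrm{err}(g)=0$, it returns a fixed dummy point.
- $\mathrm{Compare}(g,h)$ reports whether $\mathrm{err}(g)<\mathrm{err}(h)$.

Agora's augmentation and model-selection steps provide both operations. The goal is to reach a small error with few calls.

### 3.3 Socrates and the $\tau$-function

The $\tau$-function may be any known randomized map from $X$ to $X$. Socrates is a randomized map $S$ from $X$ to $\{0,1\}$. Every call to either uses fresh randomness.

**Definition 1** (Reliability). Socrates is *$\gamma$-reliable*, for $\gamma\in(0,1/2]$, if there is an $f^*\in H$ with $\Pr[S(z)=f^*(z)]\ge1/2+\gamma$ for all $z\in X$.

This is the bounded-noise condition [20], and we assume it throughout. When $c\in H$, the accuracy assumption of [1], applied to single points, gives $\gamma=1/6$. The requirement that $f^*$ lie in $H$ does not appear in [1]. Some link between the labels and $H$ is needed, since arbitrary labels on $E$ cannot be learned from a few examples.

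For a distribution $Q$ on $X$, write $\mathrm{dis}_Q(f)=Q(f\ne f^*)$.

**Definition 2** (Faithfulness). Fix $\beta\in(0,1/2]$. A point $x$ is *faithful* if $\Pr[f^*(\tau(x))=c(x)]\ge1/2+\beta$. We let $\nu$ be the $P$-mass of the unfaithful points.

We make no assumption on $\nu$. The $\tau$-function of [1] moves a point by at most $\rho/4$. If $c=f^*$, then every point farther than $\rho/4$ from the opposite class is faithful with $\beta=1/2$.

A model trained on perturbed points is applied to real ones by majority vote, as in randomized smoothing [21]:

$$\bar f(x)=\mathbf 1\big[\Pr[f(\tau(x))=1]\ge1/2\big].$$

## 4 The Elenchus Algorithm

Elenchus has two subroutines. The first discards hypotheses that fit the synthetic data poorly. For a nonempty $V\subseteq H$ and a labeled sample $M$ with empirical error $\mathrm{err}_M$, let

$$\mathrm{Prune}_\alpha(V,M)=\Big\{f\in V:\ \mathrm{err}_M(f)\le\min_{f'\in V}\mathrm{err}_M(f')+\gamma\alpha\Big\}.$$

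This set is never empty. The matching sample size is

$$m(\alpha,\delta)=\left\lceil\frac{2C\,(d\log(2/\alpha)+\log(2/\delta))}{\gamma^2\alpha}\right\rceil .$$

Given $\eta\in(0,1/2]$, we set

$$\alpha=\frac{\eta\beta}{100},\qquad n=\left\lceil\frac{4C(d+1)\log(1/\alpha)}{\alpha}\right\rceil,\qquad N=\big\lceil32C(d^*+\log(2/\alpha))\big\rceil,$$

$$R=\lceil\beta n\rceil,\qquad m=m\Big(\alpha,\frac{\alpha}{R+1}\Big).$$

The second subroutine decides where a new model $f_0\in H$ should override the current model $h$.

**Definition 3** (Disputes). A *block* is a tuple $B=(z_1,\dots,z_s)$ of points. For a nonempty $V\subseteq H$, let

$$\Delta(V,B)=\max_{f\in V}\,\big|\{i: f(z_i)\ne f_0(z_i)\}\big|.$$

The hypotheses attaining the maximum are the *objectors* of $B$ in $V$. The block *disputes* a point $z$ if some objector $f$ has $f(z)\ne f_0(z)$.

The subroutine $\mathrm{Patch}(V)$ draws $N$ fresh blocks, each made of $n$ unlabeled outputs of $\mathrm{Seed}(h)$. Let $\sigma(z)$ be the fraction of these blocks that dispute $z$. The subroutine returns a gate $G$ and a classifier $g$:

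$$G=\{x:\ \mathbb E_\tau\,\sigma(\tau(x))\le\beta/4\},\qquad g(x)=\begin{cases}\bar f_0(x)&x\in G,\\ h(x)&x\notin G.\end{cases}$$

**Algorithm 1** (Elenchus, with $k$ iterations).

Let $h=h_0$ be the most accurate of the models $\mathrm{train}(D,\theta)$, $\theta\in\Theta$. Repeat the following $k$ times.

1. *Train Timaeus.* Label $m$ outputs of $\mathrm{Seed}(h)$ with Socrates, giving a sample $M_0$. Set $V_1=\mathrm{Prune}_\alpha(H,M_0)$, and let $f_0\in V_1$ minimize the error on $M_0$.
2. *Cross-examine.* For $t=1,\dots,R$:
   - Independently $m$ times, draw $g=\mathrm{Patch}(V_t)$ and then one point from $\mathrm{Seed}(g)$.
   - Label these points with Socrates, giving $M_t$, and set $V_{t+1}=\mathrm{Prune}_\alpha(V_t,M_t)$.
3. *Patch.* Choose $t\in\{1,\dots,R\}$ uniformly and draw $g=\mathrm{Patch}(V_t)$. If $\mathrm{err}(g)<\mathrm{err}(h)$, replace $h$ by $g$. Add $M_0,\dots,M_R$ to $D$.

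Let $D^*$ be the final dataset. Return the most accurate model $h^*$ among $h$ and $\mathrm{train}(D^*,\theta)$, $\theta\in\Theta$.

**Remark 1.** The output is in general a decision list of gated models and need not belong to $H$. Leaving $H$ cannot be avoided. Let $H$ be the singletons on $s$ points, with $P$ uniform on the $s-1$ negative points. Every wrong hypothesis has error $1/(s-1)$, and a call involving only members of $H$ rules out at most two of them. Algorithms confined to $H$ therefore need $\Omega(1/\epsilon)$ calls in the worst case.

## 5 Correctness

This section establishes the following statement.

**Theorem 1 (Informal).** *Each iteration of Elenchus uses a fixed number of synthetic points, and turns a model with error $e$ into one with expected error at most $\eta e+\nu$.*

### 5.1 Outline of the Proof

Fix an iteration, with current model $h$ and new model $f_0$, and let $\mu$ be the distribution of $\mathrm{Seed}(h)$. A patch $g$ with gate $G$ can err outside the gate or inside it. We measure these two kinds of error by

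$$u(g)=P(x\notin G,\ h(x)\ne c(x)),\qquad q(g)=P(x\in G,\ x\text{ faithful}\mid g(x)\ne c(x)),$$

with $q(g)=0$ if $\mathrm{err}(g)=0$. Since $g=h$ outside $G$,

$$(1-q(g))\,\mathrm{err}(g)\le u(g)+\nu.\tag{1}$$

It therefore suffices to make $u(g)/\mathrm{err}(h)$ and $q(g)$ small. Both are conditional probabilities, which is why the sample sizes need not grow as the error shrinks.

Lemma 5 bounds $u$ by a leave-one-out argument. To bound $q$, we use the potential

$$\Phi(V)=\mathbb E_{B\sim\mu^n}\,\Delta(V,B),$$

which is nonnegative and cannot increase when $V$ shrinks. Lemma 4 shows that in each round of Step 2, either $q$ is small on average or $\Phi$ drops by more than $1/4$. Lemma 6 combines the two bounds.

### 5.2 Proof of the Main Technical Lemma

Two supporting lemmas deal with the label noise and the perturbations.

**Lemma 2.** *Let $f^*\in V\subseteq H$ and $a,\delta\in(0,1)$. Let $M$ consist of $m(a,\delta)$ independent draws from a distribution $Q$, labeled by Socrates. With probability at least $1-\delta$, the set $\mathrm{Prune}_a(V,M)$ contains $f^*$ and all its members satisfy $\mathrm{dis}_Q(f)\le2a$.*

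*Proof.* See Appendix A. ∎

**Lemma 3.** *If $x$ is faithful and $\bar f(x)\ne c(x)$, then $\Pr_{z=\tau(x)}[f(z)\ne f^*(z)]\ge\beta$.*

*Proof.* The event $f(z)=c(x)$ has probability at most $1/2$. The event $f^*(z)=c(x)$ has probability at least $1/2+\beta$. ∎

The main technical lemma is a statement about any pair of sets $V'\subseteq V$. It applies no matter how $V'$ was obtained.

**Lemma 4.** *Fix $h$, $f_0$, and nonempty sets $V'\subseteq V\subseteq H$. Let $g=\mathrm{Patch}(V)$, and let $Q$ be the distribution of $\mathrm{Seed}(g)$, averaged over the draw of $g$. Suppose that*

$$\mathrm{dis}_Q(f)\le2\alpha\ \text{ for all }f\in V',\qquad\text{and}\qquad\Phi(V)-\Phi(V')\le1/4.$$

*Then $\mathbb E\,q(g)\le9\alpha/\beta$.*

*Proof.* Call a block $B\in X^n$ *intact* if $\Delta(V',B)=\Delta(V,B)$. The difference $\Delta(V,B)-\Delta(V',B)$ is a nonnegative integer with mean at most $1/4$. Hence $B\sim\mu^n$ is intact with probability at least $3/4$.

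For each $B$, fix an objector $w_B$ of $B$ in $V'$. If $B$ is intact, then $w_B$ is also an objector of $B$ in $V$. Define

$$e(z)=\Pr_{B\sim\mu^n}[w_B(z)\ne f^*(z)].$$

Since $w_B\in V'$, exchanging the expectations gives

$$\mathbb E_{z\sim Q}\,e(z)=\mathbb E_B\,\mathrm{dis}_Q(w_B)\le2\alpha.\tag{2}$$

We now bound the same quantity from below. For $z\in X$ and $y\in\{0,1\}$, let

$$K_{z,y}=\{B:\ B\text{ is intact and }w_B(z)=y\}.$$

For each $y$, the family $\{K_{z,y}:z\in X\}$ has VC dimension at most $d^*$. Indeed, if it shatters $B_1,\dots,B_s$, then these blocks are intact and $w_{B_1},\dots,w_{B_s}$ jointly take all $2^s$ values.

Neither family depends on the $N$ blocks drawn by $\mathrm{Patch}(V)$. Apply Lemma 1 to each, with $p=1/2$, $\lambda=1/4$, and $\delta=\alpha/2$. We obtain an event $\mathcal E$, of probability at least $1-\alpha$, on which the fraction of drawn blocks in $K_{z,y}$ is at least $\mu^n(K_{z,y})-1/4$ simultaneously for all $z$ and $y$.

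We claim that on $\mathcal E$,

$$\sigma(z)\ge\tfrac12\,\mathbf 1[f_0(z)\ne f^*(z)]-e(z)\quad\text{for all }z\in X.\tag{3}$$

This is trivial if $f_0(z)=f^*(z)$. Otherwise, every $B\in K_{z,f^*(z)}$ disputes $z$, through its objector $w_B$. Since $\mu^n(K_{z,f^*(z)})\ge3/4-e(z)$, we get $\sigma(z)\ge1/2-e(z)$.

Suppose that $\mathcal E$ holds, and let $x\in G$ be a faithful mistake of $g$. Then $\bar f_0(x)\ne c(x)$. Average (3) over $z=\tau(x)$, and use the definition of $G$ together with Lemma 3:

$$\beta/4\ \ge\ \mathbb E_\tau\,\sigma(\tau(x))\ \ge\ \beta/2-\mathbb E_\tau\,e(\tau(x)).$$

So $\mathbb E_\tau\,e(\tau(x))\ge\beta/4$. The hidden point drawn by $\mathrm{Seed}(g)$ is of this kind with probability $q(g)$. As $e\ge0$,

$$\mathbb E_{z\sim Q}\,e(z)\ \ge\ \frac\beta4\,\mathbb E[q(g)\mathbf 1_{\mathcal E}]\ \ge\ \frac\beta4\,\big(\mathbb E\,q(g)-\alpha\big).$$

Comparing with (2) gives $\mathbb E\,q(g)\le\alpha+8\alpha/\beta\le9\alpha/\beta$. ∎

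### 5.3 Proof of Lemma 5

The gate contains most of the mistakes of $h$.

**Lemma 5.** *Let $V\subseteq H$ be nonempty, and suppose that $\mathrm{dis}_\mu(f)\le2\alpha$ for all $f\in V\cup\{f_0\}$. Then $\Phi(V)\le7\alpha n$, and $g=\mathrm{Patch}(V)$ satisfies $\mathbb E\,u(g)\le(28\alpha/\beta)\,\mathrm{err}(h)$.*

*Proof.* The sets $\{f\ne f_0\}$, for $f\in V$, have $\mu$-measure at most $4\alpha$ and form a family of VC dimension at most $d$. Let $s\ge n$, and apply Lemma 1 with $p=\delta=\alpha$ and $\lambda=1/2$. With probability at least $1-\alpha$, a block $B\sim\mu^s$ has $\Delta(V,B)\le6\alpha s$. Since always $\Delta(V,B)\le s$,

$$\mathbb E_{B\sim\mu^s}\,\Delta(V,B)\le7\alpha s.\tag{4}$$

Taking $s=n$ proves the first claim.

Now let $B=(z_1,\dots,z_{n+1})$, fix an objector $f$ of $B$, and write $B_{-i}$ for $B$ without its $i$th entry. If $B_{-i}$ disputes $z_i$, then $\Delta(V,B)=\Delta(V,B_{-i})+1$. The hypothesis $f$ disagrees with $f_0$ on at most $\Delta(V,B_{-i})$ entries of $B_{-i}$, so it must have $f(z_i)\ne f_0(z_i)$.

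It follows that $B_{-i}$ disputes $z_i$ for at most $\Delta(V,B)$ indices $i$. By exchangeability and (4), a block drawn from $\mu^n$ disputes an independent $z\sim\mu$ with probability at most $7\alpha$.

If $\mathrm{err}(h)=0$, then $u(g)=0$. Otherwise, let $x$ be a random mistake of $h$, so that $\tau(x)\sim\mu$. The mean of $\mathbb E_\tau\,\sigma(\tau(x))$ over $x$ and the blocks is at most $7\alpha$. By Markov's inequality, $x\notin G$ with probability at most $28\alpha/\beta$. ∎

### 5.4 Proof of Lemma 6

**Lemma 6.** *In an iteration that starts from $h$, the patch $g$ drawn in Step 3 satisfies*

$$\mathbb E\big[(1-q(g))\,\mathrm{err}(g)+q(g)\,\mathrm{err}(h)\big]\le\eta\,\mathrm{err}(h)+\nu.$$

*Proof.* By (1), it suffices to show that $\mathbb E[u(g)+q(g)\,\mathrm{err}(h)]\le\eta\,\mathrm{err}(h)$.

Let $Q_t$ be the distribution $Q$ of Lemma 4 for $V=V_t$. Each point of $M_t$ comes from its own call to $\mathrm{Patch}$. Conditionally on the past, these points are therefore independent draws from $Q_t$.

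Apply Lemma 2 to $M_0,\dots,M_R$ in turn. With probability at least $1-\alpha$, all of the following hold:

- Every $V_t$ contains $f^*$.
- Every $f\in V_1$ has $\mathrm{dis}_\mu(f)\le2\alpha$.
- For $1\le t\le R$, every $f\in V_{t+1}$ has $\mathrm{dis}_{Q_t}(f)\le2\alpha$.

Condition on any outcome of Steps 1 and 2 with these properties. Step 3 uses fresh randomness, so Lemma 5 gives $\mathbb E\,u(g)\le(28\alpha/\beta)\,\mathrm{err}(h)$.

Lemma 5 also gives $7\alpha n\ge\Phi(V_1)\ge\dots\ge\Phi(V_{R+1})\ge0$. The potential thus drops by more than $1/4$ in at most $28\alpha n$ rounds. Lemma 4 applies to every other round, with $V=V_t$ and $V'=V_{t+1}$. Since $t$ is uniform, $q\le1$, and $R\ge\beta n$,

$$\mathbb E\,q(g)\le\frac{28\alpha n}{R}+\frac{9\alpha}{\beta}\le\frac{37\alpha}{\beta}.$$

On the remaining outcomes we use $u(g)+q(g)\,\mathrm{err}(h)\le2\,\mathrm{err}(h)$. Altogether,

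$$\mathbb E[u(g)+q(g)\,\mathrm{err}(h)]\le\Big(\frac{65\alpha}{\beta}+2\alpha\Big)\mathrm{err}(h)\le\eta\,\mathrm{err}(h).\qquad∎$$

### 5.5 Proof of Theorem 1

**Theorem 1.** *Let $P$, $c$, $\tau$, $D$, and $\Theta$ be arbitrary, and let Socrates be $\gamma$-reliable. Let $\beta,\eta\in(0,1/2]$, let $\nu$ be as in Definition 2, and put $\ell=\log(1/(\eta\beta))$. Given the model $h_0$ found by enumeration, the output $h^*$ of Elenchus after $k$ iterations satisfies*

$$\mathbb E\,\mathrm{err}(h^*)\le\eta^k\,\mathrm{err}(h_0)+\frac{\nu}{1-\eta}.\tag{5}$$

*On every run, $h^*$ is at least as accurate as $h_0$ and as $\mathrm{train}(D^*,\theta)$ for every $\theta\in\Theta$. Each iteration makes one call to* Compare,

$$O\!\left(\frac{d^2\ell^2}{\gamma^2\eta^2\beta}\right)\text{ calls to Socrates, and }\ O\!\left(\frac{d^3(d^*+\ell)\,\ell^3}{\gamma^2\eta^3\beta^2}\right)\text{ calls to Seed.}$$

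*Proof.* Step 3 keeps a model of error $\min\{\mathrm{err}(g),\mathrm{err}(h)\}$, which is at most the convex combination in Lemma 6. So the model $h_j$ held after $j$ iterations satisfies

$$\mathbb E\,\mathrm{err}(h_j)\le\eta\,\mathbb E\,\mathrm{err}(h_{j-1})+\nu.$$

Induction gives (5) for $h_k$, and the final selection can only lower the error. The second claim holds because no step increases the error and the final selection includes every $\mathrm{train}(D^*,\theta)$.

An iteration labels $(R+1)m$ points and draws $(Rm+1)Nn$ further unlabeled points. The counts follow from

$$n=O\Big(\frac{d\ell}{\eta\beta}\Big),\quad R=O\Big(\frac{d\ell}{\eta}\Big),\quad m=O\Big(\frac{d\ell}{\gamma^2\eta\beta}\Big),\quad N=O(d^*+\ell).\qquad∎$$

In the terms of [1], the theorem reads as follows.

**Corollary 1.** *Let $P$ be uniform on $E$, and suppose that every point of $E$ is faithful. Put $a=\mathrm{acc}(h_0)>0$ and $r=\mathrm{acc}(h^*)/a$. Then $r\ge1$ always, and*

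$$\mathbb E\,r\ge\frac{1-\eta^k(1-a)}{a}.$$

*With probability at least $1-|E|\eta^k$, the output is correct on all of $E$, so that $r$ takes its largest possible value $1/a$.*

*Proof.* Apply (5) with $\nu=0$. A nonzero error is at least $1/|E|$, so Markov's inequality gives the last claim. ∎

## 6 Sample Bounds

In the *random counterexample model* of [2], the target $c$ belongs to $H$ and $P$ is unknown. The learner submits any classifier $g$. It receives a draw from $P$ conditioned on $g\ne c$, or is told that $\mathrm{err}(g)=0$. There is no Compare operation, but a single counterexample can take its place.

**Corollary 2.** *In the random counterexample model, $O(d^3d^*\log(1/\epsilon))$ queries suffice for expected error at most $\epsilon\le1/2$. Hence $O(d^3d^*\log(1/(\epsilon\delta)))$ queries suffice for error at most $\epsilon$ with probability $1-\delta$.*

*Proof.* Take $\tau$ to be the identity and $S=f^*=c$, so that $\beta=\gamma=1/2$ and $\nu=0$. A query implements Seed, and a counterexample $x$ to $g$ has label $1-g(x)$. If a submitted classifier has zero error, stop and return it, which can only help.

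Start from any $h_0$, set $\eta=1/2$, and omit the two enumerations of $\Theta$. In Step 3, request one counterexample to $g$, and replace $h$ by $g$ exactly when it falls outside the gate. This happens with probability $1-q(g)$. The expected new error is then the left-hand side of Lemma 6, which is at most $\mathrm{err}(h)/2$.

Running $\lceil\log_2(1/\epsilon)\rceil$ iterations proves the first claim. The second follows by Markov's inequality. ∎

When $d$ or $d^*$ is large compared with $\log(1/\epsilon)$, a simpler algorithm is cheaper.

**Theorem 2.** *Let Socrates be $\gamma$-reliable, let $\epsilon,\delta\in(0,1/2]$, and put $T=\lceil\log_3(3/\epsilon)\rceil$. There is an algorithm that returns a model with error at most $\epsilon+2\nu$ with probability at least $1-\delta$. It never calls* Compare*, and its number of calls to* Seed *and Socrates is*

$$O\!\left(\frac{T^2\,\big(d\log(T/\beta)+\log(1/\delta)\big)}{\gamma^2\beta}\right).$$

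*Proof.* See Appendix B. ∎

The logarithmic dependence on $1/\epsilon$ in Theorem 1 and Corollary 2 cannot be improved, even for thresholds, where $d=d^*=1$.

**Theorem 3.** *For every $d\ge1$ there are a class $H$ of VC dimension $d$ and a distribution $P$ with the following property. Let $D$ be empty, let $\tau$ be the identity, and let $S=c$. Suppose that an algorithm always makes at most $J$ calls in total to* Seed*,* Compare*, and Socrates, and has expected error at most $\epsilon$ for every $c\in H$. Then*

$$J\ge\frac d{20}\log\frac1\epsilon-\frac d2.$$

*Proof.* See Appendix C. ∎

### 6.1 Discussion

For small $\epsilon$ and constant confidence, write $L=\log(1/\epsilon)$. Every VC class can be learned from

$$O\big(dL\cdot\min\{d^2d^*,\ L\log L\}\big)$$

random counterexamples, and some classes require $\Omega(dL)$.

Our bounds count data and oracle calls. Evaluating a gate requires optimizing over a subset of $H$ and taking an expectation over $\tau$, and we have treated both operations as exact. For the finite classes considered in [1], the optimization can be done by enumeration. We make no claim of polynomial running time for general classes.

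## 7 Concluding Remarks

A fixed amount of data generated around a model's mistakes is enough to remove a fixed fraction of them, however rare they have become, until the error reaches the floor set by the generator. This holds for every VC class and any labeler satisfying Definition 1. The gate supplies the protection against forgetting that [1] takes as an assumption.

We have determined the optimal dependence on $\epsilon$, but not the joint dependence on $\epsilon$ and $d$. The dual dimension can be exponential in $d$, and it enters our proof only through the event $\mathcal E$ in Lemma 4. We do not know whether $\mathrm{poly}(d)\log(1/\epsilon)$ counterexamples always suffice. It also remains open whether the optimal rate survives when the objectors are found only approximately, as they would be for neural networks.

## References

1. A. de Wynter. An algorithm for learning representations of models with scarce data. arXiv:2010.07990.
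2. G. Głuch, R. Urbanke. Exponential separation between two learning models and adversarial robustness. NeurIPS, 2021. Earlier version: arXiv:2102.05475.
3. K. Amin, S. Babakniya, A. Bie, W. Kong, U. Syed, S. Vassilvitskii. Escaping collapse: The strength of weak data for large language model training. arXiv:2502.08924.
4. N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. Foster, A. Krishnamurthy. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325.
5. Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
6. N. Bshouty, J. Jackson, C. Tamon. Exploring learnability between exact and PAC. COLT, 2002.
7. N. Bshouty, D. Gavinsky. PAC = PAExact and other equivalent models in learning. FOCS, 2002.
8. N. Bshouty. Polynomial time prediction strategy with almost optimal mistake probability. COLT, 2004.
9. D. Angluin, T. Dohrn. The power of random counterexamples. ALT, 2017.
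10. M. Braverman, R. Livni, Y. Mansour, S. Moran, K. Nissim. Learning from equivalence queries, revisited. COLT, 2026. arXiv:2604.04535.
11. D. Haussler, N. Littlestone, M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
12. S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.
13. S. Goel, S. Hanneke, S. Moran, A. Shetty. Adversarial resilience in sequential prediction via abstention. NeurIPS, 2023.
14. J. Yu, M. Blanchard. Distribution-free sequential prediction with abstentions. arXiv:2602.17918.
15. M. Blanchard, E. Edelman, S. Goel, S. Narayanan, J. Yu. Tight mistake–abstention tradeoffs for sequential prediction under adversarial injections. arXiv:2611.28579.
16. S. Moran, A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.
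17. P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 1983.
18. Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 2001.
19. S. Har-Peled, M. Sharir. Relative (p,ε)-approximations in geometry. *Discrete & Computational Geometry*, 2011.
20. P. Massart, É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
21. J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
22. J. Lee, A. Mehrotra, M. Zampetakis. Smoothed analysis of learning from positive samples. arXiv:2504.10428.
23. N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

## Appendices

### A Proof of Lemma 2

Let $Q'$ be the distribution of $(z,S(z))$ for $z\sim Q$, and let $\hat Q'$ be the empirical measure of $M$. For $f\in H$, define

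$$A_f=\{(z,y):f(z)\ne f^*(z),\ y=f^*(z)\},\qquad A'_f=\{(z,y):f(z)\ne f^*(z),\ y\ne f^*(z)\}.$$

Each of the two families has VC dimension at most $d$. We have $Q'(A_f)+Q'(A'_f)=\mathrm{dis}_Q(f)$, and reliability gives $Q'(A_f)-Q'(A'_f)\ge2\gamma\,\mathrm{dis}_Q(f)$.

Apply Lemma 1 to each family, with $p=a/2$, $\lambda=\gamma$, and failure probability $\delta/2$. With probability at least $1-\delta$, every $f\in H$ satisfies

$$\begin{aligned}\mathrm{err}_M(f)-\mathrm{err}_M(f^*)&=\hat Q'(A_f)-\hat Q'(A'_f)\\&\ge2\gamma\,\mathrm{dis}_Q(f)-\gamma\,(\mathrm{dis}_Q(f)+a)=\gamma\,(\mathrm{dis}_Q(f)-a).\end{aligned}$$

The last expression is at least $-\gamma a$, so $f^*$ survives the pruning. If $f$ survives, then $\mathrm{err}_M(f)-\mathrm{err}_M(f^*)\le\gamma a$, because $f^*\in V$. Hence $\mathrm{dis}_Q(f)\le2a$. ∎

### B Proof of Theorem 2

The algorithm overrides the current model only where a sequence of new models all contradict it. Repeated intersection has also been used for learning from positive examples [22].

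Put $a=\beta/(8T)$, $b=\beta/8$, and $\delta'=\delta/(T(T+1))$. Starting from any $h$, run the following phase $T$ times.

1. Label $m(a,\delta')$ outputs of $\mathrm{Seed}(h)$, giving $M_0$. Set $V=\mathrm{Prune}_a(H,M_0)$ and $g_0=1-h$.
2. For $t=1,\dots,T$, label $m(b,\delta')$ outputs of $\mathrm{Seed}(g_{t-1})$, giving $M_t$, and choose any $f_t\in\mathrm{Prune}_b(V,M_t)$. Let $g_t(x)=1-h(x)$ if $\bar f_s(x)\ne h(x)$ for all $1\le s\le t$, and let $g_t(x)=h(x)$ otherwise.
3. Replace $h$ by $g_T$.

This uses $T\,(m(a,\delta')+T\,m(b,\delta'))$ labeled points, which is within the stated bound. With probability at least $1-\delta$, the conclusion of Lemma 2 holds for all $T(T+1)$ prunings. Assume that it does.

If $Q$ is the distribution of $\mathrm{Seed}(g)$ for a fixed classifier $g$, then Lemma 3 implies

$$P(x\text{ faithful},\ g(x)\ne c(x),\ \bar f(x)\ne c(x))\le\mathrm{dis}_Q(f)\,\mathrm{err}(g)/\beta.\tag{6}$$

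A faithful mistake $x$ of $g_t$ is of one of two kinds.

- If $g_t(x)=h(x)$, then $h$ and some $\bar f_s$ both err at $x$. Since every $f_s$ lies in $V$, (6) bounds the mass of such points by $T\cdot2a\,\mathrm{err}(h)/\beta=\mathrm{err}(h)/4$.
- If $g_t(x)\ne h(x)$, then $g_{t-1}$ and $\bar f_t$ both err at $x$. By (6), such points have mass at most $2b\,\mathrm{err}(g_{t-1})/\beta=\mathrm{err}(g_{t-1})/4$.

Therefore $\mathrm{err}(g_t)\le\mathrm{err}(g_{t-1})/4+\mathrm{err}(h)/4+\nu$, and so

$$\mathrm{err}(g_T)\le4^{-T}+\tfrac13\,\mathrm{err}(h)+\tfrac43\,\nu.$$

After $T$ phases the error is at most $3^{-T}+\frac32\,4^{-T}+2\nu\le\epsilon+2\nu$. ∎

### C Proof of Theorem 3

Let $P$ be uniform on $\{1,\dots,d\}\times[0,1]$. Let $H$ consist of the functions $c_w(i,s)=\mathbf 1[s\ge w_i]$ for $w\in[0,1]^d$. This class has VC dimension $d$. Draw $w$ uniformly, and consider predicting the labels of $T=\lfloor d/\epsilon\rfloor$ independent points from $P$, with each label revealed after its prediction.

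*Every predictor makes many mistakes.* The first $t$ points cut the $d$ segments into $t+d$ gaps, with lengths $l_j$ summing to $d$. Suppose that the next point lies in gap $j$, at distance $s$ from its left end. All positions of the threshold within this gap produce the same past labels. The prediction is therefore wrong with probability at least $\min\{s,l_j-s\}$.

By integration and the Cauchy–Schwarz inequality, the probability of a mistake is at least

$$\frac1d\sum_j\frac{l_j^2}{4}\ge\frac{d}{4(t+d)}.$$

Summing over $0\le t<T$ gives at least $\frac d4\log\frac{T+d}{d}\ge\frac d4\log\frac1\epsilon$ expected mistakes.

*The algorithm yields a predictor with few mistakes.* Draw the algorithm's internal randomness once. For each string in $\{0,1\}^J$, define an expert that simulates at most $J$ calls of the algorithm:

- It answers calls to Compare and Socrates with successive bits of the string.
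- It answers $\mathrm{Seed}(g)$ by predicting with $g$ until the first mistake, and returning that point.
- When the simulation ends, it predicts with the output, or with $0$ if there is none.

One of these strings gives the true answers, and its expert follows a correctly distributed run of the algorithm. This expert makes at most $J$ mistakes during the simulation, and at most $\epsilon T\le d$ in expectation afterwards. If it ever calls Seed on a classifier with zero error, it almost surely makes no further mistakes.

With $K$ experts, of which the best makes $M$ mistakes, the Weighted Majority algorithm [23] makes at most $(M+\log_2K)/\log_2(4/3)\le\frac52(M+\log_2K)$ mistakes. Hence

$$\frac d4\log\frac1\epsilon\le\frac52\,(2J+d),$$

which rearranges to the claim. ∎

### D An Instance on Which Agora Stalls

Lemma 5 of [1] asserts that Agora has accuracy at least $1-2^{-k}$ after $k$ iterations. The following instance meets its assumptions and violates this bound.

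Let the underlying distribution be uniform on a circle, let $c$ be the indicator of a half-circle, and let $S=c$. Choose balanced sets $D$ and $E$, and two arcs $A_1$ and $A_2$ that are more than $\rho$ apart and contain no point of $D$. Choose them so that $A_1$ contains a quarter of $E$ and $A_2$ contains a third.

Let $f_i$ be $c$ with its labels flipped on $A_i$. For every $\theta$, let training return the first minimizer of the training error in the list $f_1,f_2,c$.

Adding one example raises the minimum number of training errors by zero or one. The training accuracy thus changes by at most $1/(|D|+1)$, which is the perfect-memory condition of [1].

Agora first selects $f_1$, whose accuracy on $E$ is $3/4$. It then generates points only within $\rho/4$ of $A_1$, so $f_2$ remains consistent with the training set. Retraining returns $f_1$ or $f_2$, and neither improves on the current model. The accuracy stays at $3/4$ for any number of iterations, which is below $1-2^{-k}$ once $k\ge3$.
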